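\documentclass[preprint]{elsarticle}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\neu}{\mathsf{n}}
\newcommand{\df}{\mathsf{d}}
\newcommand{\att}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NOR}{\mathrm{NOR}}
\newcommand{\SPLIT}{\mathrm{SPLIT}}
\newcommand{\PURIFY}{\mathrm{PURIFY}}

\begin{document}

\begin{frontmatter}

\title{On the Price of Deciding Every Argument:\\ Existence and Complexity Thresholds for Graded Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An argumentation framework may have no stable extension, and even no non-empty admissible set. Graded admissibility, due to Grossi and Modgil, allows an accepted argument fewer than $\ell$ accepted attackers, and fewer than $m$ attackers that are not counter-attacked $n$ times. This paper determines how much tolerance guarantees a solution, and how much makes one easy to find, for frameworks with $N$ arguments, grades $n\le m\le\ell$ and any fixed $\eps>0$. First, every finite framework has a set that defends itself in Dung's sense, attacks every argument outside it, and contains only $O(\log N)$ attackers of each of its members. In general, a non-empty graded admissible set exists whenever $\sqrt\ell-\sqrt n\ge5\sqrt{\log N}$. Second, for $\ell\le N^{1-\eps}$ this bound is optimal up to its constant, and below a smaller constant existence is NP-hard to decide (under randomised reductions, or deterministic ones if $n$ is fixed). Third, above the bound, finding such a set is PPAD-complete when $\ell m\le nN^{1-\eps}$, even if the framework has a Dung stable extension. It takes polynomial time when $\ell m\ge27(n+\log N)N$. In particular, every digraph has a dominating set that induces in-degrees $O(\log N)$, while the best bound achievable in polynomial time is $N^{1/2\pm o(1)}$, unless all of PPAD is solvable in polynomial time.
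\end{abstract}

\end{frontmatter}

\section{Introduction}

Dung's theory of abstract argumentation \cite{dung} evaluates a directed graph of arguments and attacks by looking for sets of arguments that can be held together. An admissible set has no internal attacks and answers every attack on its members. A stable extension also passes a verdict on every argument, by either containing it or attacking it. These requirements cannot always be met. Stable extensions may fail to exist, the empty set may be the only admissible set, and recognising either situation is intractable \cite{chvatal,dimopoulos}.

\paragraph{Context: tolerating conflict}
One response is to let an extension contain some conflict \cite{dunne,arieli}. The graded theory of Grossi and Modgil \cite{gm} does so locally, argument by argument. A set is \emph{$\ell mn$-admissible} if each member has fewer than $\ell$ attackers in the set, and fewer than $m$ attackers that the set fails to counter-attack $n$ times. Dung's notion is the case $\ell=m=n=1$.

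\begin{example}\label{ex:witnesses}
Three witnesses stand in a circle, and each declares the next one unreliable. No non-empty set of their testimonies is admissible. If each accepted testimony may be contradicted by one other, all three can be accepted. Now replace each witness by a team of $k$ people who testify alike. Accepting everybody would put $k$ attacks on each testimony. However, one representative from each team suffices to answer every attacker and to pass a verdict on every witness, and each representative is contradicted only once.
\end{example}

Grossi and Modgil observe that a slight relaxation rescues the three-cycle, and they propose graded semantics as a route to paraconsistent reasoning in which conflict stays under control. The proposal depends on two questions. Is a small tolerance enough in \emph{every} framework? If so, can a set that respects it be found?

\paragraph{Paper Contribution}
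We answer both questions. Call a set \emph{$\ell mn$-decisive} if it is $\ell mn$-admissible and every argument outside it has at least $n$ attackers in it. Decisive sets are non-empty, and for $\ell=m=n=1$ they are the stable extensions. Our positive results produce decisive sets, while our negative results already apply to non-empty admissible sets. The two notions therefore share the thresholds in Table~\ref{tab:main}.

\emph{First}, a logarithmic tolerance always suffices. Every framework with $N\ge2$ arguments has an $\ell mn$-decisive set if $m\ge n$ and $\sqrt\ell\ge\sqrt n+5\sqrt{\log N}$. For $\ell\ge36\log N$ one can thus keep Dung's notion of defense unchanged, and every maximal $\ell11$-admissible set is then decisive. For grades $m\le\ell$ and $\ell,n\le N^{1-\eps}$, the condition $m\ge n$ cannot be dropped and the order $\sqrt{\log N}$ cannot be improved.

\emph{Second}, in the range where we show that existence fails, it is NP-hard to distinguish frameworks with a Dung stable extension from frameworks with no non-empty $\ell mn$-admissible set. The reduction is deterministic for fixed $n$ and randomised in general.

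\emph{Third}, efficient computation has a different threshold, which is governed by the product of the two tolerances. Let $n\le m\le\ell$. A decisive set can be found in polynomial time once $\ell m\ge27(n+\log N)N$. If $\ell m\le nN^{1-\eps}$, then finding any non-empty $\ell mn$-admissible set is PPAD-hard, even in a framework that has a Dung stable extension. Above the existence threshold the problem is also in PPAD, so it is equivalent to computing a Brouwer fixpoint.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\hline
Condition on $n\le m\le\ell\le N$ & Existence & Complexity\\
\hline
$\sqrt\ell-\sqrt n\le\frac17\sqrt{\eps\log N}$ and $\ell\le N^{1-\eps}$ & can fail & NP-hard to decide$^*$\\[2pt]
$\sqrt\ell-\sqrt n\ge5\sqrt{\log N}$ and $\ell m\le nN^{1-\eps}$ & always & PPAD-complete to find\\[2pt]
$\ell m\ge27(n+\log N)N$ & always & polynomial time\\
\hline
\end{tabular}
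\caption{Non-empty $\ell mn$-admissible sets, and $\ell mn$-decisive sets, for fixed $\eps>0$ and large $N$. $^*$Under randomised reductions, and under deterministic ones when $n$ is fixed.}
\label{tab:main}
\end{table}

\paragraph{Outline of the paper}
\fbox{Part 1} concerns existence. Section~\ref{sec:prelim} recalls the graded theory, Section~\ref{sec:decisive} introduces decisive sets and a way of obtaining them from numerical weights, and Section~\ref{sec:existence} locates the existence threshold. \fbox{Part 2}, Section~\ref{sec:complexity}, gives the algorithm and the two hardness results. \fbox{Part 3} compares the results with earlier work (Section~\ref{sec:related}) and lists what remains open (Section~\ref{sec:future}).

\section{Preliminaries: Graded Argumentation}\label{sec:prelim}

\subsection{Basic Definitions}

Throughout, $\ell,m,n$ are positive integers, $N\ge2$ is an integer, $\eps\in(0,1)$ is fixed, and $\log$ is the base-2 logarithm.

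\begin{definition}[Frameworks]
A \emph{framework} is a pair $\Delta=\langle\A,\to\rangle$, with $\A$ a non-empty set of arguments and $\to$ a binary attack relation on $\A$. Self-attacks are allowed. We write $\att x=\{y\mid y\to x\}$. The framework is \emph{finitary} if every $\att x$ is finite.
\end{definition}

Frameworks are finite except in Section~\ref{sec:sparse}.

\begin{definition}[Graded neutrality and defense \cite{gm}]
For $X\subseteq\A$ and a positive integer $k$, let
\[
\neu_k(X)=\{x\in\A\mid |\att x\cap X|<k\},\qquad \df^m_n(X)=\neu_m(\neu_n(X)).
\]
\end{definition}

Each $\neu_k$ is antitonic: $X\subseteq Y$ implies $\neu_k(Y)\subseteq\neu_k(X)$.

\begin{definition}[Graded semantics \cite{gm}]
A set $X\subseteq\A$ is
\begin{itemize}
\item \emph{$\ell$-conflict-free} if $X\subseteq\neu_\ell(X)$;
\item \emph{$\ell mn$-admissible} if it is $\ell$-conflict-free and $X\subseteq\df^m_n(X)$;
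\item \emph{$\ell mn$-complete} if it is $\ell$-conflict-free and $X=\df^m_n(X)$;
\item \emph{$\ell mn$-stable} if it is $\ell$-conflict-free and $X=\neu_n(X)=\neu_m(X)$.
\end{itemize}
\end{definition}

We refer to the case $\ell=m=n=1$ by Dung's name. A Dung stable extension is also known as a \emph{kernel} of the digraph.

\subsection{Total Search Problems}

The class PPAD \cite{papadimitriou} consists of search problems that always have a solution, and it captures the complexity of Brouwer's theorem. We use two results about it. The first is the following \cite{papadimitriou,etessami}. Let $F$ map a rational cube into itself, be computable in polynomial time, and have a polynomially bounded Lipschitz constant. Then finding a rational $t$ with $\|F(t)-t\|_\infty\le\frac12$ is in PPAD. The second concerns cyclic circuits over three truth values.

\begin{definition}[Pure circuits \cite{pure}]\label{def:pure}
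A \emph{pure circuit} has a finite set of nodes, each of which is the output of exactly one gate. A \emph{solution} is a map $\xi$ from nodes to $\{0,1,\bot\}$ that satisfies every gate. The gates are of two types.
\begin{itemize}
\item $\NOR(u,v;w)$, with output $w$: if all inputs have value $0$ then $\xi(w)=1$, and if some input has value $1$ then $\xi(w)=0$.
\item $\PURIFY(u;v,w)$, with outputs $v,w$: if $\xi(u)\ne\bot$ then $\xi(v)=\xi(w)=\xi(u)$, and in any case at least one output differs from $\bot$.
\end{itemize}
\end{definition}

\begin{fact}[{\cite[Theorem 2.1]{pure}}]\label{fact:pure}
Every pure circuit has a solution, and finding one is PPAD-complete.
\end{fact}

\section{Decisive Sets}\label{sec:decisive}

\subsection{Introducing Decisive Sets: Intuitions}

A stable extension accepts an argument if and only if it contains no attacker of that argument. Graded stability raises the threshold to $n$, but the same threshold still governs acceptance and rejection. This does not restore existence.

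\begin{example}\label{ex:teams}
Take the three teams of Example~\ref{ex:witnesses}, with $k\ge\max(\ell,m,n)$. Every value of $\neu_n$ or of $\df^m_n$ is a union of teams, and on such unions both functions agree with Dung's. So there is no $\ell mn$-stable extension. The only fixpoints of $\df^m_n$ are $\emptyset$ and $\A$, so the only $\ell mn$-complete extension is $\emptyset$. This holds for all grades up to a third of the number of arguments.
\end{example}

The compromise in Example~\ref{ex:witnesses} escapes because it treats members of the same team differently. The next definition permits this. An argument with fewer than $n$ accepted attackers must be accepted, and one with at least $\ell$ must be rejected. In between there may be a choice.

\begin{definition}[Decisive sets]
A set $X$ is \emph{$\ell mn$-decisive} if it is $\ell mn$-admissible and $\neu_n(X)\subseteq X$.
\end{definition}

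\begin{fact}\label{fact:basic}
In every framework:
\begin{enumerate}[(i)]
\item decisive sets are non-empty;
\item $\ell mn$-stable extensions are $\ell mn$-decisive, and the converse holds if $\ell=m=n$;
\item $X$ is $\ell\ell1$-decisive iff it is $\ell$-conflict-free and \emph{dominating}, that is, it attacks every argument outside it.
\end{enumerate}
\end{fact}
\begin{proof}
\fbox{(i)} We have $\neu_n(\emptyset)=\A\neq\emptyset$. \fbox{(ii)} If $X$ is $\ell mn$-stable then $\df^m_n(X)=\neu_m(X)=X$. If $X$ is $nnn$-decisive then $\neu_n(X)\subseteq X\subseteq\neu_n(X)$. \fbox{(iii)} If $\neu_1(X)\subseteq X\subseteq\neu_\ell(X)$, antitonicity gives $X\subseteq\neu_\ell(\neu_1(X))$. The converse is immediate.
\end{proof}

\subsection{Drafts and Their Roundings}

Our constructions first give each argument a weight, and then round the weights to a set. For $p:\A\to[0,1]$ and $P\subseteq\A$, write $p(P)=\sum_{y\in P}p_y$. The grades $\ell,m,n$ are fixed in the next two definitions.

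\begin{definition}[Drafts]
Let $\lambda,a\ge1$. A \emph{$(\lambda,a)$-draft} consists of weights $p:\A\to[0,1]$ and a set $K$ of arguments of weight $1$ such that, for every $x\in\A$:
\begin{enumerate}[(D1)]
\item if $p_x>0$, then $|\att x\cap K|<m$;
\item if $p_x>0$, then $p(\att x)\le a$ or fewer than $\ell$ attackers of $x$ have positive weight;
\item if $x\notin K$, then $p(\att x)\ge\lambda$ or at least $n$ attackers of $x$ have weight $1$.
\end{enumerate}
\end{definition}

Intuitively, $K$ holds the arguments that may end up with fewer than $n$ accepted attackers. Fixing it before rounding is what will secure self-defense.

\begin{definition}[Roundings]
A \emph{rounding} of a $(\lambda,a)$-draft is a set $X$ that contains all arguments of weight $1$ and none of weight $0$. It is \emph{faithful} if, for every $x\in\A$,
\[
p(\att x)\le a\ \Rightarrow\ |\att x\cap X|<\ell,\qquad p(\att x)\ge\lambda\ \Rightarrow\ |\att x\cap X|\ge n.
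\]
\end{definition}

\begin{lemma}\label{lem:faithful}
A faithful rounding $X$ of a draft is $\ell mn$-decisive.
\end{lemma}
\begin{proof}
By (D2), $X$ is $\ell$-conflict-free. By (D3), $\neu_n(X)\subseteq K\subseteq X$. By (D1) and antitonicity, $X\subseteq\neu_m(K)\subseteq\neu_m(\neu_n(X))$.
\end{proof}

Put $L=\lceil\log N\rceil+1$, so that $2\le L\le2\log N$ and $2Ne^{-L}<1$. For $b\ge1$ put
\[
b^+=(\sqrt b+\sqrt{2L})^2 .
\]
The next lemma is randomised rounding with pessimistic estimators \cite{raghavan}.

\begin{lemma}\label{lem:round}
Let $\Delta$ have at most $N$ arguments, and let $\lambda\ge n^+$ and $\ell\ge a^+$. Then every $(\lambda,a)$-draft has a faithful rounding. If the data are rational and $\ell,n\le N$, one can be computed in deterministic time polynomial in $N$ and the length of the data.
\end{lemma}
\begin{proof}
For $b\ge1$ let $\theta_b=1/\lceil\sqrt{b/L}\rceil$. Then $\theta_bb\le\sqrt{bL}$ and $L/\theta_b\le\sqrt{bL}+L$, and therefore
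\begin{equation}\label{eq:theta}
(1+\theta_b)(b+L/\theta_b)\le b+2\sqrt{bL}+2L\le b^+ .
\end{equation}
Put each $y$ in $X$ independently with probability $p_y$. Write $Z_x=|\att x\cap X|$, $\theta=\theta_a$ and $\eta=\theta_n$, and consider
\[
\Phi=\sum_{x:\,p(\att x)\le a}(1+\theta)^{Z_x-\ell}+\sum_{x:\,p(\att x)\ge\lambda}(1+\eta)^{n-Z_x}.
\]
Recall that $s/(1+s)\le\ln(1+s)\le s$ for $s>0$. By independence, the terms of the two sums have expectations at most
\[
\exp\Big(\theta a-\frac{\theta\ell}{1+\theta}\Big)\quad\text{and}\quad\exp\Big(\eta n-\frac{\eta\lambda}{1+\eta}\Big),
\]
respectively. By \eqref{eq:theta}, both are at most $e^{-L}$. So $\mathbb E\Phi<1$, and every outcome with $\Phi<1$ is a faithful rounding.

Each conditional expectation of $\Phi$ is a sum of at most $2N$ explicit products of rationals. To compute a rounding, decide the arguments of fractional weight one at a time, without ever increasing that expectation.
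\end{proof}

\section{Existence of Decisive Sets}\label{sec:existence}

\subsection{Fixpoint Construction for Drafts}

By Example~\ref{ex:teams}, we cannot look for decisive sets among the fixpoints of the defense function. We use a fixpoint of a continuous function instead.

\begin{lemma}\label{lem:fixpoint}
Let $m\ge n$ and let $\lambda$ be a positive integer. Every finite framework has a $(\lambda,\lambda+2)$-draft whose weights are dyadic rationals. Finding a $(\lambda,\lambda+2)$-draft with rational weights reduces in polynomial time to a problem in PPAD.
\end{lemma}
\begin{proof}
For $t\in[-1,4]^\A$, let $p_x=\min(1,\max(0,t_x))$. Let $k_x$ be the $n$-th largest of the values $t_y$ with $y\in\att x$, or $-1$ if $|\att x|<n$. Define
\[
g_x=\max\{p(\att x)-\lambda-1,\ k_x-2\},\qquad F_x(t)=\min(4,\max(-1,t_x-g_x)).
\]
The map $F$ sends the cube into itself, is computable in polynomial time, and has Lipschitz constant at most $|\A|+1$ in the maximum norm. By Brouwer's theorem and continuity, some dyadic point $t$ satisfies $\|F(t)-t\|_\infty<1$. Finding a rational point with this property is in PPAD. Take any such $t$ and let $K=\{x\mid t_x\ge3\}$.

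\fbox{(D1) and (D2)} Let $p_x>0$, so that $t_x>0$. If $g_x\ge1$ then $F_x(t)\le t_x-1$, which is impossible. Hence $p(\att x)<\lambda+2$ and $k_x<3$. The latter inequality says that $|\att x\cap K|<n\le m$.

\fbox{(D3)} Let $x\notin K$, so that $t_x<3$. If $g_x\le-1$ then $F_x(t)\ge t_x+1$, which is impossible. Hence $p(\att x)>\lambda$ or $k_x>1$. In the latter case at least $n$ attackers of $x$ have weight $1$.
\end{proof}

\begin{theorem}[Existence]\label{thm:existence}
Let $m\ge n$ and $\sqrt\ell\ge\sqrt n+5\sqrt{\log N}$. Then every framework with at most $N$ arguments has an $\ell mn$-decisive set.
\end{theorem}
\begin{proof}
Take $\lambda=\lceil n^+\rceil$ and $a=\lambda+2$. Since $\sqrt{n^+}\ge3$, we have $a\le n^++3\le(\sqrt{n^+}+\frac12)^2$. So
\[
\sqrt{a^+}\le\sqrt n+2\sqrt{2L}+\tfrac12\le\sqrt n+5\sqrt{\log N}\le\sqrt\ell .
\]
Now apply Lemmas~\ref{lem:fixpoint}, \ref{lem:round} and \ref{lem:faithful}, in this order.
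\end{proof}

\subsection{Coherence at Logarithmic Tolerance}

For $m=n=1$ the theorem applies whenever $\ell\ge36\log N$, and conflict-freeness is the only requirement that has been weakened. Dung calls a framework \emph{coherent} if all its maximal admissible sets are stable. At this tolerance, every framework has the corresponding property.

\begin{corollary}\label{cor:coherent}
Let $\Delta$ have at most $N$ arguments and let $\ell\ge36\log N$. Every $\ell11$-admissible set $Y$ is contained in an $\ell11$-decisive set $X$ with no attacks between $Y$ and $X\setminus Y$. In particular, every maximal $\ell11$-admissible set is $\ell11$-decisive.
\end{corollary}
\begin{proof}
Let $R$ consist of the arguments that are neither in $Y$ nor attacked by $Y$ (the reduct of \cite{bbu}). Every attacker of $Y$ is attacked by $Y$, so there are no attacks between $R$ and $Y$. By Theorem~\ref{thm:existence}, the subframework on $R$ has an $\ell11$-decisive set $X'$; take $X'=\emptyset$ if $R=\emptyset$.

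The set $X=Y\cup X'$ is $\ell$-conflict-free and dominating, and it defends $Y$. An attacker of $X'$ lies outside $Y$. So either it is attacked by $Y$, or it lies in $R$ and is attacked by $X'$.
\end{proof}

Any Dung admissible set can thus be completed to a verdict on all arguments without exposing its own members to conflict.

The corollary also yields \emph{directionality} \cite{baroni}, a principle that stable semantics violates. Suppose that a non-empty set $U$ receives no attack from outside. A decisive set of $\Delta$ clearly restricts to a decisive set of the subframework on $U$. Conversely, an $\ell11$-decisive set $Y$ of that subframework is $\ell11$-admissible in $\Delta$, and the set $X$ of the corollary satisfies $X\cap U=Y$.

\subsection{On the Constraints on the Grades}

We now show that both hypotheses of Theorem~\ref{thm:existence} are needed, even if we ask only for a non-empty admissible set.

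\begin{definition}[Subcritical grades]\label{def:sub}
The grades $\ell,m,n$ are \emph{subcritical} for $N$ if $m\le\ell$, both $\ell$ and $n$ are at most $N^{1-\eps}$, and at least one of the following holds:
\[
\text{(a) } m<n;\qquad \text{(b) } \sqrt\ell\le\sqrt n+\tfrac17\sqrt{\eps\log N};\qquad \text{(c) } \ell\le\tfrac17\log N .
\]
An \emph{obstruction} is a framework with no non-empty $\ell mn$-admissible set.
\end{definition}

For fixed $n$ and large $N$, condition (b) implies (c). We need one estimate, which is proved in the appendix.

\begin{lemma}\label{lem:binomial}
If $n\le\ell$, the probability of fewer than $n$ heads in $2\ell-2$ fair coin tosses is at least $\frac14\exp(-16(\sqrt\ell-\sqrt n)^2)$.
\end{lemma}

\begin{theorem}[Non-existence]\label{thm:obstruction}
For all sufficiently large $N$ and all subcritical grades, there is an obstruction with between $N/2$ and $3N/4$ arguments. It can be constructed in time polynomial in $N$: deterministically under (a) or (c), and with success probability $1-o(1)$ under (b).
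\end{theorem}
\begin{proof}
\fbox{(a)} Arrange $\lceil N/2\rceil$ arguments in a circle, and let each attack the next $m$. Every argument has exactly $m<n$ attackers. So $\df^m_n(X)=\neu_m(\A)=\emptyset$ for every $X$.

In the other cases we may assume $n\le m\le\ell$. We use tournaments, following Erd\H{o}s \cite{erdos}. An $\ell$-conflict-free set $X$ in a tournament satisfies $\binom{|X|}2\le(\ell-1)|X|$, and hence $|X|\le2\ell-1$.

\fbox{(b)} Take a uniformly random tournament on $\lceil N/2\rceil$ arguments. Fix a set $X$ with $1\le|X|\le2\ell-1$ and a member $x$. Call $y\notin X$ \emph{open} if $y$ attacks $x$ and has fewer than $n$ attackers in $X$. These events are independent for different $y$. By Lemma~\ref{lem:binomial}, each has probability at least
\[
\tfrac18\exp\big(-\tfrac{16}{49}\eps\log N\big)\ge\tfrac18N^{-\eps/2}.
\]
For large $N$, the expected number of open arguments is therefore $\mu\ge N^{1-\eps/2}/32\ge2m$. If $X$ is $\ell mn$-admissible, there are fewer than $m$ of them. By Chernoff's bound this has probability at most $e^{-\mu/8}$. There are at most $N^{2\ell}\le\exp(2N^{1-\eps}\ln N)$ sets $X$, so the union bound is $o(1)$.

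\fbox{(c)} For large $N$ there is a prime $q\equiv3\pmod4$ between $N/2$ and $3N/4$. Take the quadratic residue tournament on $q$ arguments. Graham and Spencer \cite{graham} proved that, if $q>k^22^{2k-2}$, then for every set of at most $k$ arguments some further argument attacks all of them. For large $N$ this applies with $k=3\ell$.

Let $1\le|X|\le2\ell-1$. Apply the property $\ell$ times, each time adding the new argument to the set. This gives $\ell\ge m$ arguments that attack all of $X$ and are therefore not attacked by $X$. So $X$ is not $\ell mn$-admissible.
\end{proof}

\subsection{Sparse and Infinite Frameworks}\label{sec:sparse}

The size of the framework can be replaced by a local quantity. The proof combines Lemma~\ref{lem:fixpoint} with a different rounding, and is given in the appendix.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $C$ with the following property. Let $m\ge n$, $D\ge2$ and $\ell\ge C(n+\log D)$. Then every finitary framework, finite or infinite, in which each argument attacks at most $D$ arguments has an $\ell mn$-decisive set.
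\end{theorem}

\begin{remark}
Bounding the attacks that an argument \emph{receives} does not help in the same way. Thomassen \cite{thomassen} constructed finite digraphs of arbitrarily large minimum out-degree with no directed cycle of even length. By reversing and deleting arcs, we get a framework without even cycles in which every argument has exactly $\ell$ attackers. Suppose it had an $\ell mn$-decisive set. Every member would have an attacker outside the set, and every non-member an attacker inside it. Following these attacks backwards would close an even cycle. The disjoint union of these frameworks, over all $\ell$, is finitary and has no decisive set for any grades.
\end{remark}

\section{Computing Decisive Sets}\label{sec:complexity}

In this section $N$ is the number of arguments of the input. The grades are functions of $N$, with values in $\{1,\dots,N\}$, that are computable in time polynomial in $N$. Hypotheses on them are assumed to hold for all sufficiently large $N$, and only such inputs are considered.

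\subsection{A Polynomial-Time Construction}

Arguments with few remaining attackers can be accepted outright. Once there are none left, every undecided argument has so many attackers that a sparse sample dominates them all.

\begin{theorem}[Tractability]\label{thm:algorithm}
Let $n\le m\le\ell$ and $\ell m\ge27(n+\log N)N$. Then every framework has an $\ell mn$-decisive set, and one can be computed in deterministic polynomial time.
\end{theorem}
\begin{proof}
Maintain a partition of $\A$ into sets $I$, $O$ and $R$, starting with $R=\A$. While some $x\in R$ has fewer than $m$ attackers outside $O$, move $x$ to $I$, and then move to $O$ every member of $R$ that has at least $n$ attackers in $I$. Since $I$ and $O$ only grow, on termination:
\begin{itemize}
\item each member of $I$ has fewer than $m$ attackers in $I\cup R$;
\item each member of $O$ has at least $n$ attackers in $I$;
\item each member of $R$ has fewer than $n$ attackers in $I$, and at least $m$ in $I\cup R$.
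\end{itemize}
Let $\lambda=\lceil n^+\rceil$, $\rho=\min(1,\lambda/m)$ and $a=n+\lambda N/m$. Give weight $1$ to the members of $I$, weight $\rho$ to those of $R$, and weight $0$ to those of $O$. Put $K=I$. We check that this is a $(\lambda,a)$-draft.

\fbox{(D1)} This follows from the list, because $n\le m$.

\fbox{(D2)} A member of $I$ has fewer than $m\le\ell$ attackers of positive weight. A member $x$ of $R$ has $p(\att x)\le n+\rho N\le a$.

\fbox{(D3)} Members of $O$ have at least $n$ attackers of weight $1$. If $\rho=1$, so do members of $R$. Otherwise each $x\in R$ has $p(\att x)\ge\rho m=\lambda$.

Finally, let $W=(n+\log N)N/m$, which is at least $n+\log N$. We have $\lambda\le2n+4L+1\le9(n+\log N)$, so $a\le10W$. Also $2L\le4W$. Hence $a^+\le(\sqrt{10}+2)^2W<27W\le\ell$, and Lemmas~\ref{lem:round} and \ref{lem:faithful} apply.
\end{proof}

\subsection{Blocks}\label{sec:blocks}

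Both hardness proofs build frameworks from disjoint \emph{blocks}, each with at least $\max(m,n)$ arguments. The notation $P\to Q$ means that every member of $P$ attacks every member of $Q$. There are no attacks other than those specified. Put $r=\lceil\ell/n\rceil$.

Call a Dung stable extension \emph{exact} if every argument outside it has at least $\max(m,n)$ attackers in it. An exact extension is $\ell mn$-stable, and hence $\ell mn$-decisive.

Given an $\ell mn$-admissible set $X$, say that a set $P$ of arguments is \emph{used} if it meets $X$. Say that $P$ is \emph{countered} if some member of $P$ has at least $n$ attackers in $X$.

\begin{fact}\label{fact:rules}
For every $\ell mn$-admissible set $X$:
\begin{enumerate}[(R1)]
\item If $Q$ is used, $P\to Q$ and $|P|\ge m$, then $P$ is countered.
\item If a block is countered, then one of the sets that attack it is used.
\item Let $S_1,\dots,S_r,E_1,\dots,E_r$ be distinct blocks, where each $E_i$ is attacked by $S_i$ only. If a block attacked by all the $E_i$ is used, then no block attacked by all the $S_i$ is used.
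\end{enumerate}
\end{fact}
\begin{proof}
(R1) follows from $X\subseteq\df^m_n(X)$, and (R2) is immediate. For (R3), every $E_i$ is countered by (R1), so $|X\cap S_i|\ge n$ for every $i$. An argument attacked by all the $S_i$ then has at least $rn\ge\ell$ attackers in $X$, and cannot belong to $X$.
\end{proof}

Rule (R3) restores strict incompatibility between two blocks, however much conflict is tolerated. When $n\le m\le\ell$ it costs about $rm\approx\ell m/n$ arguments. This is where the product of the tolerances comes from.

\subsection{Below the Existence Threshold}

\begin{theorem}[NP-hardness]\label{thm:np}
For subcritical grades, it is NP-hard under randomised reductions to distinguish frameworks that have an exact extension from frameworks that have no non-empty $\ell mn$-admissible set. The reduction is deterministic under condition (a) or (c) of Definition~\ref{def:sub}.
\end{theorem}
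\begin{proof}
Let $\varphi$ be a CNF formula of size $M$ with no empty clause. We may assume that $M$ is large. Put $N=M^{\lceil2/\eps\rceil}$, and take the obstruction $T$ of Theorem~\ref{thm:obstruction}. Note that $|T|\ge m$.

Add blocks $B_y$, $B_{\neg y}$, $S_{y,i}$ and $E_{y,i}$ for each variable $y$ and each $1\le i\le r$. Add a block $B_c$ for each clause $c$, and one more block $G$. Besides the attacks within $T$, the attacks are
\begin{gather*}
B_y\to S_{y,i},\quad S_{y,i}\to B_y,\quad S_{y,i}\to E_{y,i},\quad E_{y,i}\to B_{\neg y},\\
B_z\to B_c\ \text{ for each literal $z$ of $c$},\quad B_c\to G,\quad G\to T,\\
T\to B_y,\quad T\to B_{\neg y},\quad T\to S_{y,i}.
\end{gather*}

\fbox{Size} If $m<n$, then $rn\le\ell+n$. Otherwise (b) or (c) holds, and $r=O(\log N)$. In either case $r\max(m,n)=O(N^{1-\eps}\log N)$. There are $O(rM)$ blocks, so at their minimum size they hold at most $N/4$ arguments. Enlarge $G$ to make the total exactly $N$.

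\fbox{Satisfiable formulae} Given a satisfying assignment, take the union of the following blocks: $G$; the blocks $B_y$ and $E_{y,i}$ for each true $y$; and the blocks $B_{\neg y}$ and $S_{y,i}$ for each false $y$. This set has no internal attacks, and every other argument is attacked by one of its blocks. So it is an exact extension.

\fbox{Unsatisfiable formulae} Let $\varphi$ be unsatisfiable and let $X$ be $\ell mn$-admissible. Suppose that $G$ is used. By (R1) and (R2), every clause has a literal whose block is used. By (R3), $B_y$ and $B_{\neg y}$ are never both used. Making $y$ true exactly when $B_y$ is used would then satisfy $\varphi$. So $G$ is not used.

It follows that $X\cap T$ is $\ell mn$-admissible in $T$, and is therefore empty. Hence $T$ is neither used nor countered. By (R1), none of $B_y$, $B_{\neg y}$, $S_{y,i}$ is used. Then no $S_{y,i}$ is countered, so no $E_{y,i}$ is used. Then no literal block is countered, so no $B_c$ is used. Thus $X=\emptyset$.
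\end{proof}

\subsection{Above the Existence Threshold}

Once solutions always exist, finding one cannot be NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ \cite{megiddo}. We show that it is nevertheless PPAD-hard almost all the way up to Theorem~\ref{thm:algorithm}. We first pass to circuits that fit rule (R3) and that have a solution without $\bot$.

\begin{definition}[Split circuits]
A \emph{split circuit} is defined as in Definition~\ref{def:pure}, with two changes. A $\NOR$ gate may have any positive number of inputs, and $\PURIFY$ is replaced by the following gate.
\begin{itemize}
\item $\SPLIT(u;v,w)$: if $\xi(u)\ne\bot$ then $\xi(v)=\xi(u)$ and $\xi(w)=1-\xi(u)$, and in any case at least one output is $0$.
\end{itemize}
A solution is \emph{Boolean} if it never takes the value $\bot$.
\end{definition}

\begin{lemma}\label{lem:split}
It is PPAD-hard to find a solution of a split circuit, even if the circuit is promised to have a Boolean solution.
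\end{lemma}
\begin{proof}
Let $\Gamma$ be a pure circuit. Encode the value of each node by two Boolean variables. Each gate constrains six variables, so a CNF formula $\varphi$ of linear size expresses that the encoded values solve $\Gamma$. By Fact~\ref{fact:pure}, $\varphi$ is satisfiable.

We build a split circuit in two parts. The first guesses an assignment for $\varphi$. The second simulates $\Gamma$, and is switched off when the guess succeeds.

For each variable $y$, the first part has nodes $y,y^+,y^-$ and gates $\SPLIT(y;y^+,y^-)$ and $\NOR(y^-;y)$. The nodes $y^+$ and $y^-$ represent the two literals. Each clause has a node, which is the $\NOR$ of the nodes of its literals. A node $o$ is the $\NOR$ of all clause nodes.

For each node $u$ of $\Gamma$, the second part has nodes $u,u',u''$ and gates $\NOR(u;u')$ and $\NOR(u',o;u'')$. Each gate $\NOR(u,v;w)$ of $\Gamma$ is replaced by $\NOR(u'',v'';w)$. Each gate $\PURIFY(u;v,w)$ is replaced by $\SPLIT(u'';v,\hat w)$ and $\NOR(\hat w;w)$, where $\hat w$ is a new node.

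\fbox{The promise} Set the nodes $y,y^+,y^-$ according to a satisfying assignment of $\varphi$. Set the clause nodes to $0$, $o$ to $1$, and every $u''$ to $0$. The remaining nodes depend acyclically on the nodes $u''$, and evaluating their gates gives a Boolean solution.

\fbox{Decoding} Let $\xi$ be any solution. Suppose first that $\xi(o)\ne0$. Then no clause node has value $1$, so every clause has a literal node whose value is not $0$. At most one of $y^+,y^-$ has a value other than $0$. Making $y$ true exactly when $\xi(y^+)\ne0$ thus satisfies $\varphi$, and this gives a solution of $\Gamma$.

Suppose now that $\xi(o)=0$. Then $\xi(u'')=\xi(u)$ whenever $\xi(u)\ne\bot$. So the $\NOR$ gates of $\Gamma$ are satisfied, and its $\PURIFY$ gates copy Boolean inputs. Moreover, each $\PURIFY(u;v,w)$ has $\xi(v)=0$ or $\xi(\hat w)=0$, and in the latter case $\xi(w)=1$. Hence $\xi$ restricts to a solution of $\Gamma$.
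\end{proof}

A direct translation of gates into blocks would not suffice, because an admissible set could ignore most of the circuit. We add blocks that can never be accepted, but that every non-empty admissible set must counter. Countering them forces a verdict on every node.

\begin{theorem}[PPAD-completeness]\label{thm:ppad}
Let $n\le m\le\ell$ and $\ell m\le nN^{1-\eps}$.
\begin{enumerate}[(i)]
\item It is PPAD-hard to find a non-empty $\ell mn$-admissible set, even in frameworks promised to have an exact extension.
\item If also $\sqrt\ell\ge\sqrt n+5\sqrt{\log N}$, then finding a non-empty $\ell mn$-admissible set and finding an $\ell mn$-decisive set are both PPAD-complete on arbitrary frameworks.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim (ii) follows from (i), Fact~\ref{fact:basic} and the proof of Theorem~\ref{thm:existence}. That proof finds a draft by means of a problem in PPAD and rounds it in polynomial time.

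For (i), take a split circuit with $M$ nodes that has a Boolean solution. We may assume that $M$ is large. Put $N=(8M)^{\lceil1/\eps\rceil}$. For each node $v$ introduce blocks $B_v$, $Z_v$, $S_{v,i}$ and $E_{v,i}$, for $1\le i\le r$. For all nodes $u,v$, including $u=v$, and all $i$, let
\begin{gather*}
B_v\to S_{v,i},\quad S_{v,i}\to E_{v,i},\quad S_{v,i}\to Z_v,\quad E_{v,i}\to Z_v,\\
Z_v\to B_u,\quad Z_v\to S_{u,i}.
\end{gather*}
For a $\NOR$ gate with output $w$, add $B_u\to B_w$ for each input $u$. For a gate $\SPLIT(u;v,w)$, add $S_{u,i}\to B_v$ and $E_{u,i}\to B_w$ for all $i$.

\fbox{Size} Since $r\le2\ell/n$, blocks of size $m$ hold in total
\[
(2r+2)Mm\le8M\ell m/n\le8MN^{1-\eps}\le N
\]
arguments. Enlarge one block to make the total exactly $N$.

\fbox{The promise} Given a Boolean solution, take $B_v$ and all $E_{v,i}$ for each node $v$ of value $1$, and all $S_{v,i}$ for each node $v$ of value $0$. Every $Z_v$ is attacked by a chosen block. By the gate conditions, each remaining block is chosen exactly when no chosen block attacks it. So the union is an exact extension.

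\smallskip
Now let $X$ be any non-empty $\ell mn$-admissible set. We extract a solution of the circuit from it.

\fbox{No $Z_v$ is used} The block $Z_v$ is attacked by all the $E_{v,i}$ and by all the $S_{v,i}$, so this follows from (R3). We can therefore ignore these blocks whenever we apply (R2). In particular, (R1) and (R2) give
\begin{equation}\label{eq:back}
S_{v,i}\text{ used}\ \Rightarrow\ B_v\text{ countered},\qquad E_{v,i}\text{ used}\ \Rightarrow\ B_v\text{ used}.
\end{equation}

\fbox{Every $B_v$ is used or countered} Some block is used, because $X\ne\emptyset$. By the previous step and \eqref{eq:back}, some $B_u$ or some $S_{u,i}$ is used. Every $Z_v$ attacks that block, so every $Z_v$ is countered. Hence, for each $v$, some $S_{v,i}$ or $E_{v,i}$ is used, and \eqref{eq:back} gives the claim.

The three cases in the following definition are therefore exclusive and exhaustive:
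\[
\xi(v)=\begin{cases}0&\text{if $B_v$ is not used,}\\ 1&\text{if $B_v$ is not countered,}\\ \bot&\text{if $B_v$ is used and countered.}\end{cases}
\]

\fbox{NOR gates} Let $w$ be the output. If all inputs have value $0$, then $B_w$ is not countered, by (R2), so $\xi(w)=1$. If some input has value $1$, then $B_w$ is not used, by (R1), so $\xi(w)=0$.

\fbox{SPLIT gates} Consider $\SPLIT(u;v,w)$. By (R3), $B_v$ and $B_w$ are not both used, so one output is $0$.

If $\xi(u)=1$, then $B_u$ is not countered, so no $S_{u,i}$ is used. Hence $B_v$ is not countered, and $\xi(v)=1$. No $E_{u,i}$ is countered either, so $B_w$ is not used, and $\xi(w)=0$.

If $\xi(u)=0$, then $B_u$ is not used, so no $S_{u,i}$ is countered. Hence $B_v$ is not used, and $\xi(v)=0$. No $E_{u,i}$ is used either, so $B_w$ is not countered, and $\xi(w)=1$.

Thus $\xi$ is a solution, and it is computable from $X$ in polynomial time. Lemma~\ref{lem:split} completes the proof.
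\end{proof}

\subsection{Discussion}

Two special cases show the size of the gap between existence and computation. With Dung's defense, that is $m=n=1$, a tolerance of $36\log N$ guarantees a decisive set. Yet at any tolerance up to $N^{1-\eps}$ it is PPAD-hard to find even a non-empty admissible set. With $m=\ell$ and $n=1$, Fact~\ref{fact:basic}(iii) turns the theorems into a statement about approximating kernels.

\begin{corollary}\label{cor:kernels}
Consider dominating sets that induce maximum in-degree less than $\ell$, in digraphs with $N$ vertices.
\begin{enumerate}[(i)]
\item For $\ell\le\frac17\log N$, it is NP-hard to distinguish digraphs with a kernel from digraphs with no such set.
\item For $36\log N\le\ell\le N^{1/2-\eps}$, such a set always exists and finding one is PPAD-complete. Hardness holds even for digraphs with a kernel.
\item For $\ell\ge8\sqrt{N\log N}$, such a set can be found in polynomial time.
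\end{enumerate}
\end{corollary}

\section{Related Work}\label{sec:related}

\subsection{Relaxations of Dung's Semantics}

Grossi and Modgil \cite{gm} construct graded extensions by iterating the defense function. Tan, Zhu and Zhang \cite{tan} correct the conditions under which that iteration preserves conflict-freeness, and study the existence of many graded semantics, including semantics that maximise the set of decided arguments. We use only the definitions of \cite{gm}, so the corrections do not affect our proofs. The question here is a different one: whether the extension can be made non-empty, or can decide all arguments.

Weighted argument systems \cite{dunne} tolerate attacks up to a global budget, and Arieli \cite{arieli} admits conflicts through four-valued labellings. Thimm \cite{thimm} and Skiba and Thimm \cite{skiba} study the optimisation and approximation of soft versions of stability and of admissibility. These are the closest complexity results in argumentation. We know of no earlier result that determines a per-argument tolerance sufficient for all frameworks of a given size, or the tolerance at which computation becomes efficient.

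\subsection{Substitutes for Kernels}

For symmetric frameworks without self-attacks, Favaron's theorem \cite{favaron} gives a set with $X=\neu_n(X)$ for every $n$. So the gap between $\ell$ and $n$ is needed only because attacks are directed. For general digraphs, Chv\'atal and Lov\'asz \cite{cl} keep independence and weaken domination to distance two. Harutyunyan, Le, Newman and Thomass\'e \cite[Lemma 3.1]{hlnt} keep domination and obtain a set of logarithmic chromatic number. Their result is the nearest precursor of Theorem~\ref{thm:existence}, but a bound on the chromatic number does not limit the number of attackers of a member. The use of tournaments against small dominating sets is due to Erd\H{o}s \cite{erdos}.

\subsection{Numerical Semantics and Equilibria}

Lemma~\ref{lem:fixpoint} is in the spirit of equational semantics \cite{gabbay}, in which each argument receives a number determined by those of its attackers. Rounding turns these numbers back into a set, and so links the numerical and extension-based approaches contrasted in \cite{gm}. Brouat \cite{brouat} studies a game whose pure equilibria are the stable extensions, together with its mixed and correlated equilibria.

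Sampling from a mixed equilibrium to obtain a pure approximate one is the method of Azrieli and Shmaya \cite{azrieli}. Goldberg and Katzman \cite{goldberg} derandomise such sampling and prove PPAD-completeness for Lipschitz polymatrix games, using populations of identical players much as we use blocks. Theorem~\ref{thm:existence} follows this method, with the set $K$ added to obtain self-defense at $m=n$.

Papadimitriou and Peng \cite{pp} prove PPAD-hardness for threshold games and public goods games on digraphs, and tight constants are known for both \cite{pure,dodinh}. Those results concern constant additive errors. Theorem~\ref{thm:ppad} also starts from the pure circuits of \cite{pure}. It allows a polynomial ratio between $\ell$ and $n$, holds when an exact solution is promised, and covers sets that need not decide every argument.

\section{Conclusions and Future Work}\label{sec:future}

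\paragraph{Summary}
For grades $n\le m\le\ell\le N^{1-\eps}$, graded admissibility has two thresholds. Existence depends on $\sqrt\ell-\sqrt n$ and sets in at order $\sqrt{\log N}$. From that point on one can also decide every argument. Tractability depends on $\ell m/n$ and sets in at $N^{1\pm o(1)}$, unless all of PPAD is solvable in polynomial time. Between the thresholds, a rational position with little conflict always exists, and finding it is PPAD-complete.

\paragraph{Future work}
We have not determined the constant in the existence threshold. The complexity between $\ell m=nN^{1-o(1)}$ and the bound of Theorem~\ref{thm:algorithm} is also open, as is a deterministic form of Theorem~\ref{thm:np} for all subcritical grades.

Decisive sets need not contain every argument that they defend, and Example~\ref{ex:teams} shows that this cannot be required at small grades. For instantiated argumentation, it remains to be seen which closure properties, such as closure under sub-arguments, are compatible with a logarithmic tolerance. Finally, arguments could be ranked by the grades at which they belong to all decisive sets. This would adapt the rankings of \cite{gm} to a relaxation of stability whose existence is guaranteed above a known tolerance.

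\appendix
\section*{Appendix. Proofs of Section~\ref{sec:existence}}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
For $\ell=1$ the probability is $1$. Otherwise put $k=\ell-1$ and $g=\ell-n$, so that $0\le g\le k$. Let $H$ be the event that $2k$ tosses give at most $k-g=n-1$ heads. Let $P$ be the law of fair tosses, and $Q$ the law of independent tosses with head probability $(1-g/k)/2$.

Under $Q$ the mean number of heads is the integer $k-g$. A binomial distribution with an integer mean has that mean as its median \cite{kaas}, so $Q(H)\ge\frac12$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le Q(H)^2\le P(H)\,\mathbb E_P\big[(dQ/dP)^2\big]=P(H)\,(1+g^2/k^2)^{2k}\le P(H)\,e^{2g^2/k}.
\]
The claim follows from $k\ge\ell/2$ and $g^2\le4\ell(\sqrt\ell-\sqrt n)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\fbox{Finite frameworks} We round one binary digit at a time, as in \cite{lsv}, and use the local lemma at each step. Let $\lambda=C_0(n+\lceil\log D\rceil)$, where $C_0\ge2$ is an integer constant, and let $a=\lambda+2$. Put
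\[
\delta_j=2\sqrt{j\,2^{-j}a\ln(24aD)}\qquad(j\ge1).
\]
Since $\sum_j\sqrt{j2^{-j}}$ converges, we can choose $C_0$, independently of $n$ and $D$, so that $\sum_j\delta_j\le\lambda/2$. Choose $C$ so that $\ell>2a$.

Lemma~\ref{lem:fixpoint} gives a $(\lambda,a)$-draft whose weights $p$ are multiples of $2^{-J}$, for some $J$. If $p(\att x)\le a$, let $P_x=\att x$. Otherwise choose $P_x\subseteq\att x$ with $\lambda\le p(P_x)\le a$. Each argument belongs to $P_x$ for at most $D$ arguments $x$.

We construct weights $p^J=p,p^{J-1},\dots,p^0$ in $[0,1]$. The values of $p^j$ will be multiples of $2^{-j}$, and $|p^{j-1}(P_x)-p^j(P_x)|\le\delta_j$ will hold for every $x$. Suppose that $p^j$ has been constructed, with $j\ge1$. Then $p^j(P_x)\le2a$. So each $P_x$ has at most $s=2^{j+1}a$ members whose weight is an odd multiple of $2^{-j}$. Change every weight that is an odd multiple of $2^{-j}$ by $\pm2^{-j}$, with independent uniform signs.

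By Hoeffding's inequality, the change on $P_x$ exceeds $2^{-j}\sqrt{2s\ln(6sD)}$ in absolute value with probability at most $1/(3sD)$. Each of these events shares signs with at most $sD-1$ others. Since $e/3<1$, the symmetric Lov\'asz local lemma \cite{alon} gives a choice of signs that avoids them all. This choice defines $p^{j-1}$. The required bound holds because $6sD=12\cdot2^jaD\le(24aD)^j$.

Weights equal to $0$ or $1$ never change, so $X=\{x\mid p^0_x=1\}$ is a rounding. If $p(\att x)\le a$, then $|\att x\cap X|\le2a<\ell$. If $p(\att x)\ge\lambda$, then $|\att x\cap X|\ge\lambda/2\ge n$. So $X$ is faithful, and Lemma~\ref{lem:faithful} applies.

\fbox{Infinite frameworks} Decisiveness is a conjunction of one condition for each argument $x$. That condition involves only $x$, its attackers and their attackers. These are finitely many, so it defines a closed subset of $\{0,1\}^\A$. Any finite collection of the conditions is satisfied by a decisive set of the finite subframework on the arguments involved. By compactness, some set satisfies all of them.
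\end{proof}

\end{document}
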